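# AN OSCILLATION CRITERION FOR THE STEIN EFFECT UNDER SUBQUADRATIC CONCAVE LOSS WITH AN INDEPENDENT RESIDUAL VECTOR

Claude

*Autonomous unpublished manuscript*

A location vector is estimated from an observation $X$ with sign-invariant, exchangeable errors and from an independent residual vector $V$ with the same unknown scale $\sigma$. The loss is a concave function of the scaled squared error. It is Lipschitz near zero and grows at most like a power $s<2$ of the distance. Under moment and nondegeneracy conditions on $X$, which normal errors satisfy, we find the tail of $V$ at which the Stein effect disappears. Suppose that the length of $V$ has a density, is independent of the direction of $V$, and satisfies $P(\|V\|>\sigma t)\asymp t^{-4+\varepsilon(\log_2\log_2 t)}$, where $\varepsilon(k)\to0$ and $-\varepsilon'(k)\asymp k^{-3}$. Then, in each dimension $p\ge3$, $X$ is admissible if and only if the equation $4\psi''+\varepsilon\psi=0$ is oscillatory. For $\varepsilon(k)=\kappa/k^2$ this means $\kappa>1$. If $V$ consists instead of $n$ independent Student residuals with $\nu$ degrees of freedom, the condition is $n\nu<4$.

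*Key words and phrases.* Admissibility, concave loss, unknown scale, residual vector, sign-invariant distributions, oscillation.

## 1. Introduction

James and Stein (1961) showed that shrinkage still improves on a normal observation when its variance is estimated by an independent chi-square variable. Later work has weakened the assumptions on the observation, on the estimate of scale and on the loss. This paper asks how poor the estimate of scale can be before improvement becomes impossible.

When the error and the residual vector are jointly spherically symmetric, one estimator improves on $X$ under quadratic loss for all such distributions with finite risk. See Cellier, Fourdrinier and Robert (1989) and the review by Brandwein and Strawderman (2012). Maruyama and Strawderman (2020) proved admissibility of $X$ in that model for $p\le2$. The other standard model is

$$X=\theta+\sigma Z,\qquad V=\sigma Y,\qquad Z\text{ and }Y\text{ independent}.\tag{1.1}$$

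For spherical $Z$, Brandwein and Strawderman (1991) gave conditions, under quadratic and concave loss, for domination by $X+bS^2g(X)$, where $S$ is an independent estimate of scale. Xu (1997, Theorem 4) allowed sign-invariant $Z$ and used

$$\left\{1-\frac{bS^2\,r(\|X\|^2)}{aS^2+\|X\|^2}\right\}X\tag{1.2}$$

with $S=\|V\|$ and $0<r\le1$. His theorem requires $p\ge5$, moments of orders $-2$ and $4$ for $\|Z\|$, and moments of orders $-2$ and $6$ for $\|Y\|$. His Remark 3 asserts that it extends to concave loss. These are the closest published results known to us, and both give sufficient conditions only.

We determine how far the condition on $Y$ can be relaxed for the subquadratic concave losses and error distributions specified in Section 2. For the estimators above, a fourth moment of $S$ is necessary. For (1.2) with $r\equiv1$ it is also sufficient, as soon as $p\ge3$. Other estimators improve on $X$ under tails somewhat heavier than $t^{-4}$. For a residual whose length has a density and is independent of its direction, the limit on the scale

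$$P(\|Y\|>t)\asymp t^{-4+\kappa/(\log_2\log_2t)^2}\tag{1.3}$$

is $\kappa=1$. If $\kappa\le1$, then $X$ is inadmissible for every $p\ge3$. If $\kappa>1$, no estimator improves on $X$, however large $p$ is. This holds even when $X$ is normal, the distribution of $Y$ is known and the loss is bounded.

The constant in (1.3) comes from Kneser's classical oscillation test; see Hartman (1964, Chapter XI). Brown (1971) related admissibility to differential equations on the space of the location parameter. Our equation is of a different kind: it does not involve $p$, and its variable is an iterated logarithm of the scale.

Section 2 states the criterion and gives the improved estimators. Section 3 treats heavier tails and the estimators (1.2). Section 4 deals with several residual vectors, and Section 5 discusses the scope of the results. The proofs are collected in Section 6.

## 2. Main results

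In (1.1), the distributions of $Z\in\mathbb R^p$ and $Y\in\mathbb R^m$ are known, while $\theta\in\mathbb R^p$ and $\sigma>0$ are unknown. Put $W=\|Z\|$ and $T=\|Y\|$. The loss of an estimate $\delta$ is

$$L\big((\delta-\theta)/\sigma\big),\qquad L(z)=l(\|z\|^2).$$

Admissibility refers to all estimators based on $(X,V)$, including randomized ones. Throughout, $\log$ has base 2 and $\ln$ is the natural logarithm.

Following Xu (1997), we write $Z\sim\mathrm{SIE}_p(0)$ if the distribution of $Z$ is unchanged by changes of sign of its coordinates, and $|Z_1|,\dots,|Z_p|$ are exchangeable and almost surely positive. We use the following conditions, in which $l'$ is the right derivative.

**(A1)** The function $l$ is nondecreasing and concave, $l(0)=0$, and $l(t)\le C(t^{1/2}+t^{s/2})$ for some $C<\infty$ and $s\in[1,2)$.

**(A2)** $Z\sim\mathrm{SIE}_p(0)$, $0<El'(W^2)<\infty$, and $EW^\beta<\infty$ for some $\beta>s+1$.

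**(A3)** $Z$ has a density, and for some $c>0$ and all $h\in\mathbb R^p$,

$$\Gamma(h):=EL(Z+h)-EL(Z)\ge c\min(\|h\|,1)^2.$$

A third moment of $W$ always meets the last requirement of (A2). Condition (A3) says that $X$ is a nondegenerate minimizer of risk among its translates. It is needed only for the lower bounds.

**Definition 1.** The vector $Y$ is *radial* if $T$ has a density and $Y/T$ is independent of $T$.

This covers all spherically symmetric densities and, in particular, all symmetric densities when $m=1$.

**Definition 2.** A *gauge* is a continuously differentiable function $\varepsilon$ on a half-line such that $\varepsilon(k)\to0$ and $-\varepsilon'(k)\asymp k^{-3}$ as $k\to\infty$. It is *oscillatory* if every solution of

$$4\psi''(k)+\varepsilon(k)\psi(k)=0\tag{2.1}$$

has arbitrarily large zeros.

**Theorem 1.** *Assume (A1)–(A3). Let $Y$ be radial, and suppose that for some gauge $\varepsilon$,*

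$$P(T>t)=t^{-4+\varepsilon(k)+O(k^{-3})},\qquad k=\log\log t\to\infty.\tag{2.2}$$

*If $\varepsilon$ is oscillatory, then $X$ is admissible, whatever the value of $p$. If $\varepsilon$ is not oscillatory and $p\ge3$, then $X$ is inadmissible.*

The second assertion needs only an upper bound on the tail. Call $S=S(V)$ a *scale statistic* if $S(\sigma v)=\sigma S(v)$ for $\sigma>0$ and $P(S(Y)>0)=1$. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and consider

$$\delta^\Phi_{a,b}=\left\{1-\frac{b}{\Phi(\langle X/(aS)\rangle)}\right\}X.\tag{2.3}$$

The choice $\Phi(v)=v^2$ gives (1.2) with $r\equiv1$, after a change of constants.

**Theorem 2.** *Assume (A1), (A2) and $p\ge3$. Let $S$ be a scale statistic with*

$$P(S(Y)>t)=O\big(t^{-4+\varepsilon(\log\log t)}\big)$$

*for a gauge $\varepsilon$ that is not oscillatory. Then there is a function $\Phi(v)=v^{2+o(1)}$ with the following property. For every sufficiently large $a$, and every sufficiently small $b>0$ depending on $a$, the risk of $\delta^\Phi_{a,b}$ is strictly below that of $X$ at every $(\theta,\sigma)$. If $P(S(Y)>t)=O(t^{-4})$, one may take $\Phi(v)=v^2(1+c\ln v)^2$ with $c>0$ small.*

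In general, $\Phi$ is obtained from a positive solution of a translate of (2.1); see (6.13).

**Remark 1.** The following heuristic explains the equation. Take $\sigma=1$ and $\|\theta\|=t$ large. The gain of (2.3) is of order $1/\Phi(t)$. A residual of length $t/v$ moves the estimate by about $t/\Phi(v)$, which costs a fixed amount once $\Phi(v)\le t$. Improvement should therefore require

$$P\big(T>\Phi(v)/v\big)\lesssim 1/\Phi(\Phi(v)).$$

For a tail $t^{-\alpha}$ and $\Phi(v)=v^w$, this reads $w^2\le\alpha(w-1)$, which is solvable only if $\alpha\ge4$. At $\alpha=4$ there is a double root $w=2$. Perturbing it to $w=2+y(\log\log v)$ leads to $2y'+y^2+\varepsilon\le0$, the Riccati inequality for (2.1). Most of the proof of Theorem 1 consists in showing that an arbitrary estimator is subject to the same inequality.

**Example 1.** Let $p\ge2$, and let $l\not\equiv0$ satisfy (A1). Possible choices are $l(t)=t^{s/2}$ and, with $s=1$, the functions $\ln(1+t)$, $\min(t,1)$ and $1-e^{-t}$. Let $Z$ be standard normal, spherical Student, or a vector of iid Student variables. In the last two cases assume more than $s+1$ degrees of freedom.

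Condition (A2) holds because $l'(W^2)\le l(W^2)/W^2\le C(1+W^{-1})$ and the density is bounded and positive. To verify (A3), write $Z_i=\tau_iN_i$ with independent standard normal $N_i$, and condition on the scales $\tau_i$. The function $F_\rho(h)=P(\|Z+h\|\le\rho\mid\tau)$ is smooth and even. It is nonincreasing along rays by Anderson's (1955) inequality. Its Hessian at zero is diagonal, with entries

$$\tau_i^{-2}\operatorname{Cov}(N_i^2,1_{\{W\le\rho\}}\mid\tau)<0.$$

Hence $F_\rho(0)-F_\rho(h)\ge c(\rho,\tau)\min(\|h\|,1)^2$ with $c(\rho,\tau)>0$. Integrating with respect to $dl(\rho^2)$ and the distribution of $\tau$ gives (A3).

**Example 2.** Let $p\ge3$ in Theorem 1. For $\varepsilon(k)=\kappa/k^2$ with $\kappa>0$, equation (2.1) has the solutions $k^q$, where $4q(q-1)+\kappa=0$. The roots are nonreal exactly when $\kappa>1$. Thus, under (1.3), $X$ is admissible if and only if $\kappa>1$; the case $\kappa\le0$ follows from Theorem 2.

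The criterion also resolves the boundary further. For

$$\varepsilon(k)=\frac1{k^2}+\frac{\kappa}{k^2(\ln k)^2},$$

there are solutions $k^{1/2}(\ln k)^q$ with the same equation for $q$. Again $X$ is admissible if and only if $\kappa>1$.

## 3. Extensions to heavier tails and to estimators of James–Stein form

The admissibility argument also applies away from the critical exponent, and to some residuals that are not radial.

**Theorem 3.** *Assume (A1)–(A3), and let $0<\alpha<4$. Then $X$ is admissible, whatever the value of $p$, under either of the following conditions:*

(i) *$Y$ is radial and $P(T>t)=t^{-\alpha+o(1)}$;*

(ii) *$Y$ has a density $f$ such that, for some $c>0$, $f(uy)\ge cu^{-m-\alpha}f(y)$ for all $y$ and all $u\ge1$.*

For the estimators of Xu (1997) and Brandwein and Strawderman (1991), the limit is reached earlier than in Theorem 1.

**Theorem 4.** *Assume (A1) and (A2), and let $S$ be a scale statistic.*

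(i) *If $p\ge3$ and $ES(Y)^4<\infty$, then (1.2) with $r\equiv1$ dominates $X$ for every sufficiently large $a$ and every sufficiently small $b>0$ depending on $a$.*

(ii) *Assume also (A3). Suppose that $g(x,t)$ has a nonzero limit as $t\downarrow0$ for each $x$ in a set of positive Lebesgue measure. If the risk of $X+S^2g(X,S)$ nowhere exceeds that of $X$, then $ES(Y)^4<\infty$.*

Part (ii) applies to every estimator (1.2) with $b>0$. For these losses, the sixth moment of the residual in Xu's theorem can therefore be lowered to the fourth, and no further without changing the estimator.

## 4. Multiple residual vectors

Assume (A1)–(A3) and $p\ge3$. Let $V=(V_1,\dots,V_n)$, where the $V_j/\sigma$ are independent $d$-variate spherical Student vectors with $\nu>0$ degrees of freedom. The density of $Y$ satisfies

$$f(uy)\ge u^{-nd-n\nu}f(y),\qquad u\ge1.$$

The scale statistic $S=\min_j\|V_j\|$ has $P(S(Y)>t)\asymp t^{-n\nu}$. Theorems 2–4 now give Table 1.

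**Table 1.** *Existence of an estimator dominating $X$, with $S=\min_j\|V_j\|$*

| | $n\nu<4$ | $n\nu=4$ | $n\nu>4$ |
|---|---|---|---|
| Of the form (1.2) | No | No | Yes |
| Of any form | No | Yes | Yes |

The answer depends on neither $p$ nor $d$. For example, let $X$ be normal and let the loss be $\|\delta-\theta\|/\sigma$. With three independent Cauchy residuals, $X$ is admissible in every dimension $p\ge3$. With four, it is inadmissible in every such dimension.

## 5. Discussion

If $\sigma$ is known, Theorem 4(i) applies with $S=\sigma$, and $X$ is inadmissible for $p\ge3$. The admissibility in Theorems 1 and 3 is thus caused by uncertainty about the scale. Bounding the loss does not remove it. Indeed, the boundary in Theorem 1 is the same for all losses and error distributions satisfying (A1)–(A3).

The results have three limitations. Quadratic loss is excluded by (A1), and the proof of Theorem 2 uses $s<2$ in an essential way. The exact criterion assumes the regularity (2.2), and we give none for arbitrary tails. Finally, we prove that suitable $a$ and $b$ exist but, unlike Xu (1997), do not give numerical ranges for them.

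## 6. Proofs

By increasing $s$ slightly, we may assume that $1<s<2$ and $\beta>s+1$. Put

$$\eta=\min\{\beta-s-1,\ (2-s)/2\}\in(0,1/2).$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Concavity and (A1) give

$$L(z+h)\le2L(z)+2L(h),\qquad 2\|z\|\,l'(\|z\|^2)\le C(1+\|z\|)^{s-1}.\tag{6.1}$$

The second inequality bounds the local Lipschitz constant of $L$.

A gauge satisfies $\varepsilon(k)\asymp k^{-2}$. Its translates are gauges, and they are oscillatory exactly when it is. Given $C$, every sufficiently large constant $\ell$ satisfies

$$\varepsilon(k+\ell)\le\varepsilon(k)-Ck^{-3},\qquad \varepsilon(k-\ell)\ge\varepsilon(k)+Ck^{-3}\tag{6.2}$$

for large $k$. Errors of order $k^{-3}$ can therefore be absorbed by a translation.

As in Blyth (1951), the lower bounds begin by averaging the risk over a prior. We adapt the prior to $Z$ by the iteration device of Rubio de Francia (1984). Let $\pi_0$ be the density proportional to $e^{-\|x\|}$. Let $Q$ be the probability measure proportional to

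$$A\mapsto E\Big[(1+W)^\beta\int_0^2 1_A(uZ)\,du\Big],$$

and set $\pi=\sum_{j\ge0}2^{-j-1}\pi_0*Q^{*j}$. This is a positive probability density with $\pi*Q\le2\pi$ and $\pi(x+z)\le e^{\|z\|}\pi(x)$.

For $\sigma\le1$, integration over $u\in[\sigma,\sigma+1/(1+W)]$ gives

$$\pi(x-\sigma Z)\le e(1+W)\int_0^2\pi(x-uZ)\,du.$$

Hence $E[(1+W)^{\beta-1}\pi(x-\sigma Z)]\le C\pi(x)$. Also,

$$|\pi(x-\sigma Z)-\pi(x)|\le\min(\sigma W,1)\{\pi(x-\sigma Z)+\pi(x)\}.$$

It follows that, for $0<\gamma\le1$, $\sigma\le1$ and all $x$,

$$E\big[(1+W)^{\beta-1-\gamma}\,|\pi(x-\sigma Z)-\pi(x)|\big]\le C\sigma^\gamma\pi(x).\tag{6.3}$$

Write an arbitrary estimator as $X+g(X,V,R)$, where $R$ is an auxiliary randomization. Let $\Theta$ have density $\pi$ and be independent of everything else. Put $\xi(v)=\|g(\Theta,v,R)\|$. The symbols $P_\sigma$ and $E_\sigma$ refer to the distribution of $\xi=\xi(\sigma Y)$. Define

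$$M(\sigma)=E_\sigma\min(\xi,\sigma),\qquad N(\sigma)=E_\sigma\min(\xi,\sigma)^2.$$

**Lemma 1.** *Assume (A1)–(A3). If the risk of the estimator nowhere exceeds that of $X$, there are positive constants $C_0$ and $\sigma_0$ such that*

$$N(\sigma)\le C_0\sigma^2M(\sigma),\qquad 0<\sigma\le\sigma_0.\tag{6.4}$$

*If the estimator dominates $X$, then in addition*

$$P_{\sigma_*}(\xi>0)>0\quad\text{for some }\sigma_*>0.\tag{6.5}$$

**Proof.** Let

$$I(x,h)=E\big[\pi(x-\sigma Z)\{L(Z+h)-L(Z)\}\big].$$

If $\|h\|\le1$, then $|L(Z+h)-L(Z)|\le C(1+W)^{s-1}\|h\|$ by (6.1). Using (6.3) with $\gamma=1$, we obtain

$$I(x,h)\ge\pi(x)\{\Gamma(h)-C\sigma\|h\|\}.$$

Now let $\|h\|>1$. By (6.1), $L(h)\le2\Gamma(h)+4EL(Z)$. Together with (A3), this gives

$$E[WL(Z+h)]\le C\{1+L(h)\}\le C\Gamma(h).$$

In the first term of $I$, use $\pi(x-\sigma Z)\ge(1-\sigma W)\pi(x)$. In the second, use (6.3) with $\gamma=\eta$. The result is

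$$I(x,h)\ge\pi(x)\{(1-C\sigma)\Gamma(h)-C\sigma^\eta\},$$

which is at least $c\pi(x)$ for small $\sigma$. Thus, for small $\sigma$ and all $x$ and $h$,

$$I(x,h)\ge\pi(x)\{c\min(\|h\|,1)^2-C\sigma\min(\|h\|,1)\}.$$

Both risks are at most $EL(Z)<\infty$. By Fubini's theorem and the independence of $Z$ and $(Y,R)$, the average of their difference over $\theta\sim\pi$ is

$$E\int I\big(x,g(x,\sigma Y,R)/\sigma\big)\,dx\ \ge\ c\sigma^{-2}N(\sigma)-CM(\sigma).$$

The left side is nonpositive, which proves (6.4).

If the risks differ at $(\theta_*,\sigma_*)$, then $g(X,V,R)\ne0$ with positive probability there. Since $Z$ has a density and $\pi>0$, (6.5) follows. $\square$

The next lemma uses a property of $Y$ which says that an event seen at one scale is also seen at some much smaller scale.

**(H$_\varepsilon$)** For all sufficiently large $u$, and every measurable $\varphi:\mathbb R^m\to[0,1]$ with $E\varphi(Y)\ge u^{-4}$, there is $u'\ge u$ such that

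$$E\varphi(Y/u')\ge u^{-4+\varepsilon(\log\log u)}E\varphi(Y).$$

**Lemma 2.** *Let $\xi(\cdot)$ be a nonnegative, jointly measurable random function independent of $Y$. If (6.4), (6.5) and (H$_\varepsilon$) hold, then the gauge $\varepsilon$ is not oscillatory.*

**Proof.** Since $M^2\le N$ and $\sigma^2P_\sigma(\xi\ge\sigma)\le N(\sigma)$, inequality (6.4) implies

$$M(\sigma)\le C_0\sigma^2,\qquad P_\sigma(\xi\ge\sigma)\le C_0M(\sigma).\tag{6.6}$$

To each small $\lambda$ with $M(\lambda)>0$, attach numbers $n$, $k$ and $y\ge0$ by

$$\lambda=2^{-n},\qquad k=\log n,\qquad M(\lambda)=C_0\lambda^{2+y}.$$

*Step 1: a starting scale.* Choose $\tau_*>0$ with $P_{\sigma_*}(\xi>\tau_*)>0$. Apply (H$_\varepsilon$) to $\varphi(v)=P(\xi(\sigma_*v)>\tau_*)$. For each large $u$ we obtain $\lambda\le\sigma_*/u$ with

$$P_\lambda(\xi>\tau_*)\ge cu^{-4}\ge c'\lambda^4.$$

By (6.6), there are arbitrarily small $\lambda$ with $M(\lambda)>0$ and $y\le3$.

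*Step 2: passing to a smaller scale.* Let $\lambda$ be small, with $y\le3$, and put $\mu=M(\lambda)$ and $\zeta=\min(\xi,\lambda)$. All constants in this step are uniform in such $\lambda$. By (6.4),

$$E_\lambda(\zeta-C_0\lambda^2)^+\le\frac{E_\lambda\zeta^2}{4C_0\lambda^2}\le\frac\mu4.$$

Since $E_\lambda\zeta=\mu$, it follows that

$$\int_{\mu/4}^{C_0\lambda^2}P_\lambda(\xi>\tau)\,d\tau\ge\frac\mu2.$$

The integral of $d\tau/\tau$ over this interval is $O(n)$. Hence the interval contains a point $\tau$ with $\tau P_\lambda(\xi>\tau)\ge c\mu/n$. For some $z\in[0,y]$ we have $\tau\asymp\lambda^{2+z}$, and then

$$P_\lambda(\xi>\tau)\ge\frac cn\,2^{-(y-z)n},\qquad u:=\frac\lambda\tau\asymp2^{(1+z)n}.$$

This probability exceeds $u^{-4}$ for large $n$. By (H$_\varepsilon$) and (6.6), there is $\lambda_+\le\tau$ such that

$$C_0M(\lambda_+)\ge P_{\lambda_+}(\xi>\tau)\ge u^{-4+\varepsilon(\log\log u)}P_\lambda(\xi>\tau).$$

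Let $n_+$ and $y_+$ be the numbers attached to $\lambda_+$. Since $\log\log u=k+O(1)$, taking logarithms gives

$$(2+y_+)n_+\le n\big\{(4-\varepsilon(k))(1+z)+y-z+Ck^{-3}\big\},\qquad n_+\ge(2+z)n-C.$$

Divide the first inequality by the second and use $(1+z)/(2+z)\ge1/2$. This yields

$$y_+\le\frac{y+z}{2+z}-\frac{\varepsilon(k)}2+Ck^{-3}.\tag{6.7}$$

Because $y_+\ge0$ and $\varepsilon(k)\asymp k^{-2}$, the same two inequalities also give

$$2n-C\le n_+\le2(1+y)n.\tag{6.8}$$

*Step 3: iteration.* The last two terms in (6.7) have a negative sum for large $k$. The first term is monotone in $z\in[0,y]$. It is at most $3/2$ when $y\le3$, and at most $2y/(2+y)$ when $y\le2$.

Starting from a sufficiently small scale supplied by Step 1, we can therefore repeat Step 2 indefinitely. After the first repetition, the resulting sequence satisfies

$$0\le y_{i+1}\le\frac{2y_i}{2+y_i}-\frac{\varepsilon(k_i)}2+Ck_i^{-3}<\frac{2y_i}{2+y_i}.$$

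Thus the $y_i$ are positive and decreasing, and $1/y_{i+1}\ge1/y_i+1/2$. In particular, $y_i=O(1/i)$. By (6.8), $k_i\sim i$ and $k_{i+1}-k_i=1+O(1/k_i)$. Consequently,

$$\frac{y_{i+1}-y_i}{k_{i+1}-k_i}\le-\frac{y_i^2+\varepsilon(k_i)}2+Ck_i^{-3}.$$

Let $y(k)$ interpolate the points $(k_i,y_i)$ linearly. Since $y$ and $\varepsilon$ decrease, $2y'+y^2+\varepsilon\le Ck^{-3}$ almost everywhere on a half-line. By (6.2), some translate $\tilde\varepsilon$ of $\varepsilon$ satisfies

$$2y'+y^2+\tilde\varepsilon\le0$$

almost everywhere on a half-line.

We finish with the classical Riccati argument. Suppose that a solution of $4\psi''+\tilde\varepsilon\psi=0$ has two zeros in this half-line. Integrating by parts between them gives

$$0=\int(4\psi'^2-\tilde\varepsilon\psi^2)\ge\int\{4\psi'^2+(2y'+y^2)\psi^2\}=\int(2\psi'-y\psi)^2.$$

Then $2\psi'=y\psi$ between the zeros, so $\psi\equiv0$. Hence neither $\tilde\varepsilon$ nor $\varepsilon$ is oscillatory. $\square$

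To deduce (H$_\varepsilon$) from a condition on tail probabilities, we smooth the residual. Put $\tilde Y=2^{-U}Y$, where $U$ is uniform on $[0,1]$ and independent of everything else.

**Lemma 3.** *Let $Y$ be radial.*

(i) *If (6.4) and (6.5) hold for $Y$, they hold for $\tilde Y$ with $4C_0$ in place of $C_0$.*

(ii) *Under (2.2), $\tilde Y$ satisfies (H$_{\tilde\varepsilon}$) for a translate $\tilde\varepsilon$ of $\varepsilon$. Under condition (i) of Theorem 3, it satisfies (H$_\varepsilon$) for every gauge $\varepsilon$.*

**Proof.** (i) Let $\tilde M$ and $\tilde N$ be the analogues of $M$ and $N$ for $\tilde Y$. Then

$$\tilde N(\sigma)\le4EN(2^{-U}\sigma)\le4C_0\sigma^2EM(2^{-U}\sigma)\le4C_0\sigma^2\tilde M(\sigma).$$

Since $T$ has a density, (6.5) shows that $q(t)=P(\xi(tY/T)>0)$ is positive on a set of positive measure. Therefore

$$\int_0^\infty Eq(\sigma\|\tilde Y\|)\,\frac{d\sigma}\sigma=\int_0^\infty q(t)\,\frac{dt}t>0,$$

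which gives (6.5) for $\tilde Y$.

(ii) Put $\bar F(x)=P(\log T>x)$, $d=\log u$ and $k=\log d$. Take $\alpha=4$ under (2.2), and in both cases fix an integer $K>4/\alpha$. We claim that, uniformly for $0\le x\le(2K+1)d$,

$$\log\bar F(x)=-\alpha_dx+O(e_d).\tag{6.9}$$

Under condition (i) of Theorem 3, this is immediate with $\alpha_d=\alpha$ and some $e_d=o(d)$, which we take to be at least $\sqrt d$. Under (2.2), it holds with $\alpha_d=4-\varepsilon(k)$ and $e_d=dk^{-3}$. Indeed, for $x\le\sqrt d$, both $\log\bar F(x)$ and $\alpha_dx$ are $O(\sqrt d)$. For larger $x$ in the stated range, $x(\log x)^{-3}\le Cdk^{-3}$ and

$$x|\varepsilon(\log x)-\varepsilon(k)|\le Ck^{-3}x|\log(d/x)|\le Cdk^{-3}.$$

After averaging over the direction $Y/T$, we may regard $\varphi(\tilde Y)$ as a function of $\Lambda=\log T-U$, again denoted by $\varphi$. Assume that $E\varphi(\Lambda)\ge u^{-4}$. For integers $j$, put

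$$\varphi_j=\int_j^{j+1}\varphi(x)\,dx,\qquad w_j=P(j\le\log T\le j+2),$$

and let $\Sigma=\sup_{d'\ge d}E\varphi(\Lambda-d')$. The density of $\Lambda$ is at most $w_j$ on $[j,j+1]$. For large $u$, (6.9) gives $\sum_{j>Kd}w_j\le2\bar F(Kd)\le u^{-4}/2$. Thus

$$E\varphi(\Lambda)\le2\sum_{j\le Kd}w_j\varphi_j.\tag{6.10}$$

Fix $j\le Kd$, and put $j^+=\max(j,0)$ and $d_j=d+j^+-j\ge d$. The integral of $\varphi(\Lambda-d')$ over $d'\in[d_j,d_j+Kd]$ is at least $\varphi_j$ whenever

$$j^++d+1\le\Lambda\le j^++d+Kd.$$

By (6.9), the probability of this event is at least

$$\bar F(j^++d+2)-\bar F(j^++d+Kd)\ge\tfrac12\bar F(j^++d+2).$$

Hence $\varphi_j\le2Kd\,\Sigma/\bar F(j^++d+2)$.

Substitute this in (6.10), using $\sum_{j<0}w_j\le2$ and $w_j\le\bar F(j)$. We find

$$E\varphi(\Lambda)\le Cd^2\,\Sigma\max_{0\le j\le Kd}\frac{\bar F(j)}{\bar F(j+d+2)}\le\Sigma\,2^{\alpha_dd+Ce_d}.$$

Choose $d'$ at which at least half of the supremum $\Sigma$ is attained, and take $u'=2^{d'}$. The first assertion follows from (6.2), and the second from $\alpha<4$. $\square$

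We turn to domination. Write $\Phi(2^n)=2^{\phi(n)}$, and assume that

$$\phi\in C^2[0,\infty),\qquad\phi(0)=0,\qquad2\le\phi'\le2+\eta,\qquad\sup|\phi''|<\infty.\tag{6.11}$$

In particular, $u^2\Phi(v)\le\Phi(uv)\le u^{2+\eta}\Phi(v)$ for $u,v\ge1$.

**Lemma 4.** *Assume (A1), (A2), (6.11) and $p\ge3$. Let $S$ be a scale statistic, and suppose that one of the following holds:*

(i) *$\Phi(v)=v^2$ and $ES(Y)^4<\infty$;*

(ii) *$P(S(Y)>2^n)=O(2^{-\chi(n)})$, where $4-\eta\le\chi'\le4$ on $[0,\infty)$ and*

$$\sum_{j\ge0}2^{\phi(\phi(j))-\chi(\phi(j)-j)}<\infty.\tag{6.12}$$

*Then (2.3) has strictly smaller risk than $X$ everywhere, for every large $a$ and every sufficiently small $b>0$ depending on $a$.*

**Proof.** By scale equivariance, take $\sigma=1$. Put $\omega(t)=\min(t^2,t^s)$ and $B=l'(W^2)+C(1+W)^{s-1}$. For all $h$,

$$L(Z+h)-L(Z)\le2l'(W^2)\,Z\cdot h+B\,\omega(\|h\|).$$

For $\|h\|\le1$, this is the tangent-line bound for a concave function, used in this setting by Brandwein and Strawderman (1980). For $\|h\|>1$, it follows from (6.1).

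Let $G_\lambda(x)=x/\Phi(\langle x/\lambda\rangle)$ and $A=aS(Y)$. Define

$$J(\lambda)=E[l'(W^2)\,Z\cdot G_\lambda(\theta+Z)],\qquad\Omega(x)=E\,\omega(\|G_A(x)\|).$$

For $b\le1$ we have $\omega(bt)\le b^s\omega(t)$. The risk of (2.3) minus that of $X$ is therefore at most

$$-2b\,EJ(A)+b^sE[B\,\Omega(\theta+Z)].$$

Since $s>1$, it suffices to show, for each large fixed $a$ and uniformly in $\theta$, that

$$EJ(A)\ge\frac c{\Phi(\langle\theta\rangle)},\qquad E[B\,\Omega(\theta+Z)]\le\frac C{\Phi(\langle\theta\rangle)}.$$

*The first bound.* Put $D=(\lambda^2+\|\theta\|^2)^{1/2}$ and $\Phi_0=\Phi(D/\lambda)$. We have $\|G_\lambda\|\le\lambda/2$ everywhere. Differentiation and (6.11) give

$$\operatorname{div}G_\lambda(\theta)\ge\frac{p-2-\eta}{\Phi_0},\qquad\|\nabla G_\lambda(\theta)\|\le\frac C{\Phi_0}.$$

Within distance $D/2$ of $\theta$, the second derivatives of $G_\lambda$ are bounded by $C/(D\Phi_0)$. Consequently, for all $z$,

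$$\|G_\lambda(\theta+z)-G_\lambda(\theta)-\nabla G_\lambda(\theta)z\|\le\frac C{\Phi_0}\left(\frac{\|z\|^2}\lambda+\frac{\|z\|^{2+\eta}}{\lambda^{1+\eta}}\right).$$

For $\|z\|\le D/2$, this is Taylor's theorem. For $\|z\|>D/2$, the left side is at most $\lambda+C\|z\|/\Phi_0$, and we use $\lambda<2\|z\|$ and $\Phi_0\le(2\|z\|/\lambda)^{2+\eta}$.

By (A2), $E[l'(W^2)Z]=0$, and $E[l'(W^2)ZZ^{\mathsf T}]$ is a positive multiple of the identity. Also $E[l'(W^2)W^{3+\eta}]<\infty$, by (6.1) and the choice of $\eta$. Hence

$$J(\lambda)\ge\Phi_0^{-1}\{c-C(\lambda^{-1}+\lambda^{-1-\eta})\}.$$

There is thus a constant $\lambda_0\ge1$ such that $J(\lambda)\ge c/\Phi(\langle\theta\rangle)$ for $\lambda\ge\lambda_0$.

For $\lambda<\lambda_0$ we have $J(\lambda)\ge-C/\Phi(\langle\theta\rangle)$. When $\|\theta\|\ge\lambda_0$, this follows from $\Phi_0\ge c\lambda^{-2}\Phi(\langle\theta\rangle)$. When $\|\theta\|<\lambda_0$, it follows from $|J(\lambda)|\le\lambda_0E[l'(W^2)W]$. These constants do not depend on $a$, and $P(A<\lambda_0)\to0$ as $a\to\infty$. The first bound follows.

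*The second bound.* Now fix $a$. We have $\langle\theta\rangle\le(1+W)\langle\theta+Z\rangle$ and $E[B(1+W)^{2+\eta}]<\infty$. It is therefore enough to prove that $\Omega(x)\le C/\Phi(\langle x\rangle)$.

This is clear for $\|x\|\le1$, because $\|G_A(x)\|\le\|x\|$. Let $t=\|x\|>1$. In case (i),

$$\Omega(x)\le E\|G_A(x)\|^2\le t^{-2}EA^4,$$

as required.

In case (ii), partition according to the integer $j\ge0$ for which $2^j\le\max(1,t/A)<2^{j+1}$. On the $j$th event, $A>t2^{-j-1}$ and $\|G_A(x)\|\le t/\Phi(2^j)$. The events with $2^j>t$ contribute at most $t^2/\Phi(t)^2\le1/\Phi(t)$ in total. Writing $t=2^n$, we obtain

$$\Phi(t)\Omega(x)\le1+C\sum_{0\le j\le n}2^{\phi(n)-\chi(n-j)}\,\omega\big(2^{n-\phi(j)}\big).$$

Consider the logarithm of the $j$th summand as a function of $n\ge j$. For $n<\phi(j)$, its derivative is at least $2-4+2=0$. For $n>\phi(j)$, its derivative is at most $(2+\eta)-(4-\eta)+s\le0$. The summand is therefore largest at $n=\phi(j)$, where it equals the $j$th term of (6.12). This proves the second bound. $\square$

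**Proof of Theorem 2.** Let $\ell$ be a large constant, to be chosen below. Since $\varepsilon$ is not oscillatory, the equation $4\psi''+\varepsilon(k-\ell)\psi=0$ has a solution that is positive and concave on a half-line $[k_0,\infty)$. Put $y=2\psi'/\psi$. Then

$$0\le y(k)\le\frac2{k-k_0},\qquad2y'+y^2=-\varepsilon(k-\ell).$$

For large $k$, it follows that

$$y\le3/k,\qquad|y'|\le Ck^{-2},\qquad|y''|\le Ck^{-3},$$

where $C$ is independent of $\ell$, although the point from which these bounds hold may depend on $\ell$. Also $y(k)\ge\frac12\int_k^\infty\varepsilon(x-\ell)\,dx\ge c/k$.

Let $\rho(n)=n\,y(\log n)$ and $\rho_1(n)=n\,\varepsilon(\log n)$. Their derivatives are eventually positive and tend to zero, and $\rho''$ is eventually bounded. For a sufficiently large $n_0$, define

$$\phi(n)=2n+\rho(n+n_0)-\rho(n_0),\qquad\chi(n)=4n-\rho_1(n+n_0).\tag{6.13}$$

Then $\phi$ satisfies (6.11), $\Phi(v)=v^{2+o(1)}$, and $\chi$ satisfies the tail and derivative conditions of Lemma 4(ii). It remains to verify (6.12).

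Put $k=\log n$, and evaluate $y$, $y'$ and $\varepsilon$ at $k$. We have $\phi(n)=n(2+y)+O(1)$, so $\log\phi(n)=k+1+O(1/k)$. Therefore $y(\log\phi(n))=y+y'+O(k^{-3})$, and

$$\begin{aligned}
\phi(\phi(n))&=n\{4+4y+y^2+2y'+O(k^{-3})\},\\
\chi(\phi(n)-n)&=n\{4+4y-\varepsilon+O(k^{-3})\}.
\end{aligned}$$

For sufficiently large $n$, the constants in these two error terms are independent of $\ell$. Subtraction gives

$$\phi(\phi(n))-\chi(\phi(n)-n)\le n\{\varepsilon(k)-\varepsilon(k-\ell)+Ck^{-3}\}.$$

By (6.2), we can choose $\ell$ so that the right side is eventually at most $-n/(\log n)^3$. Then (6.12) converges, and Lemma 4 applies.

For the last assertion, take $\chi(n)=4n$ and $\Phi(v)=v^2(1+c\ln v)^2$ with $0<c\le\eta/2$. Condition (6.11) holds, and the $j$th term of (6.12) is $O(j^{-2})$. $\square$

**Proof of Theorem 1.** Suppose that some estimator dominates $X$. By Lemmas 1 and 3, the hypotheses of Lemma 2 hold for $\tilde Y$ and a translate of $\varepsilon$. Hence $\varepsilon$ is not oscillatory.

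Conversely, suppose that $\varepsilon$ is not oscillatory and $p\ge3$. By (2.2) and (6.2), Theorem 2 applies with $S=\|V\|$ and a translate of $\varepsilon$. $\square$

**Proof of Theorem 3.** Take the oscillatory gauge $\varepsilon(k)=2/k^2$. In case (i), a dominating estimator would contradict Lemmas 1–3. In case (ii),

$$E\varphi(Y/u)=\int\varphi(y)\,u^mf(uy)\,dy\ge cu^{-\alpha}E\varphi(Y).$$

Thus $Y$ itself satisfies (H$_\varepsilon$), and a dominating estimator would contradict Lemmas 1 and 2. $\square$

**Proof of Theorem 4.** Part (i) is Lemma 4(i), after a change of constants. For part (ii), (6.4) and $M^2\le N$ give $N(\sigma)\le C_0^2\sigma^4$ for small $\sigma$. Let $\mathcal A$ be the set on which $g(x,t)$ has the nonzero limit $g_0(x)$. On the event $\{\Theta\in\mathcal A\}$,

$$\sigma^{-2}\min\{\xi(\sigma Y),\sigma\}\longrightarrow S(Y)^2\|g_0(\Theta)\|\qquad(\sigma\downarrow0).$$

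Fatou's lemma and independence yield

$$ES(Y)^4\int_{\mathcal A}\|g_0(x)\|^2\pi(x)\,dx\le C_0^2.$$

The integral is positive, so $ES(Y)^4<\infty$. $\square$
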